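# Minimizing discrete convic functions on arbitrary point sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [1], discrete convic functions on the integer points of a ball were minimized, in fixed dimension, with a logarithmic number of comparisons. Such functions can be defined on any finite set $D\subset\mathbb R^n$, and we ask on which sets logarithmic search is possible. We show that the only obstruction is a large empty convex polytope. Namely, if the largest empty polytope in $D$ has $h$ vertices, then $\max\{h-1,\log|D|\}$ comparisons are necessary and $c(h)\log|D|$ are sufficient, where $c(h)$ depends on $h$ alone. The algorithm is deterministic, queries only points of $D$ and uses no lattice structure. In the plane we determine the worst-case complexity up to the base of the exponential: it is $2^{\Theta(h)}\log|D|$.

## 1. Introduction

Convex minimization over a finite set $D\subset\mathbb R^n$ is well understood when separating hyperplanes are available. The relevant parameter is the Helly number $h(D)$, which equals the largest number of vertices of an empty convex polytope in $D$ [9]. The centerpoint method of [3] finds a minimum with $O(h(D)\log|D|)$ calls to a first-order oracle. For planar sets, an algorithm using values and gradients is given in [4]. Its cost is governed by the largest subset in convex position.

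Less is known when one can only compare values at points of $D$. In [2], discrete conic functions, later renamed *convic*, were introduced, and the lower bound $3^{n-1}\log(2\rho-1)$ was proved for the integer points of a ball of radius $\rho$. In [1], the upper bound $2^{O(n^2\log n)}\log\rho$ was obtained for the same domain by combining shallow cuts with basis reduction. That algorithm has since become a subroutine in integer programming [5, 6]. A method for convex functions that can be evaluated only at lattice points is developed in [7]. In [8], comparisons on arbitrary point sets are treated for linear objectives.

The definition in [1] allows any discrete domain, while the algorithm depends on the lattice at every step. This suggests a question that we have not found in the literature: *on which point sets can discrete convic functions be minimized with logarithmically many comparisons?* The centerpoint method does not answer it. Comparisons exclude cones rather than half-spaces, and in an irregular set these cones may contain no other points.

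In this paper we prove that logarithmic search is possible on all bounded convex pieces of a discrete set exactly when its Helly number is finite. This covers:

- $\mathbb Z^n$, whose Helly number is $2^n$ [10];
- the exponential grid $\{1,2,4,\dots\}^2$ [11];
- the vertex sets of Penrose tilings [12];
- Horton sets and their higher-dimensional analogues, which are in general position [13, 14].

We also show that the dependence on the Helly number must be at least exponential, whereas it is at most linear for a first-order oracle. In particular, some planar $N$-point sets need $\Omega(N)$ comparisons, although $O(\log^2N)$ first-order queries suffice on them.

The main step is a geometric theorem. If $h(D)$ is bounded, then for every measure on $D$ there is a polytope with boundedly many vertices, all in $D$, such that the cone opposite to *each* vertex carries a fixed fraction of the measure. Besides centerpoints, the proof borrows two ideas. One is the combination of linear programming duality with nets, as in Alon and Kleitman [15]. The other is the use of Carathéodory's theorem in the dual space to approximate half-spaces, as in [16]. The planar lower bound forces many independent one-dimensional searches, in the spirit of [2].

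Section 2 fixes the notation. Section 3 describes the search states through which the Helly number enters. The geometric theorem is proved in Section 4, and the algorithm is analyzed in Section 5. Section 6 treats the plane.

## 2. Definitions and notation

Throughout, $D\subset\mathbb R^n$ has $N\ge2$ points, logarithms are binary, and $\operatorname{poly}(h)$ denotes a quantity bounded by a fixed polynomial in $h$. For a point $y$ and a finite set $A$, put
$$C(y,A)=y+\operatorname{cone}\{y-x:\ x\in A\},\qquad C(y,\emptyset)=\{y\}.$$
A function $f:D\to\mathbb R$ is *discrete convic* if $f(y)\le f(z)$ whenever $y,z\in D$ and $z\in C(y,\{x\in D: f(x)\le f(y)\})$ [1, 2]. Restrictions of convex functions are examples.

The comparison oracle tells whether $f(x)\le f(y)$ for given $x,y\in D$. Let $Q(D)$ be the least worst-case number of calls with which a deterministic algorithm, knowing $D$, finds a minimum point of every discrete convic function on $D$.

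A set $X\subseteq D$ is a *hole* if every point of $D\cap\operatorname{conv}X$ is a vertex of $\operatorname{conv}X$. Let $h(D)$ be the largest size of a hole, and fix an integer $h\ge h(D)$. We use the following theorem of Hoffman [9]; see also [11, Proposition 1].

**(H)** *If every $h$ or fewer members of a finite family of convex sets have a common point in $D$, then the whole family has a common point in $D$.*

We may assume that $D$ affinely spans $\mathbb R^n$. The vertices of a full-dimensional simplex of least volume spanned by $D$ form a hole, so $n<h$.

We also need three standard facts. In the last two, a finitely supported probability measure and a family of ranges of VC-dimension at most $d$ are given, where $d\ge1$ and $0<\varepsilon\le1/2$.

**(A)** For affine functions $\ell_1,\dots,\ell_m$ on $\mathbb R^n$, there are at most $(m+1)^n$ different sets $\{i:\ell_i(x)<0\}$, $x\in\mathbb R^n$.

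**(N)** Some set of $O(\frac d\varepsilon\log\frac d\varepsilon)$ elements meets every range of measure at least $\varepsilon$ [17].

**(V)** There is an *$\varepsilon$-approximation* of size $O(\frac d{\varepsilon^2}\log\frac d\varepsilon)$, that is, a multiset in which the proportion of each range differs from its measure by at most $\varepsilon$ [18].

We apply (V) to polyhedra given by $n+1$ non-strict inequalities. We apply (N) to the dual system, in which the elements are such polyhedra and a range consists of those containing a given point. By (A), the numbers of traces on $m$ elements are at most $(m+1)^{(n+1)^2}$ and $((n+1)m+1)^n$, respectively. Hence $d=\operatorname{poly}(n)$ in both cases.

A *shelling* of a finite set $B$ is a linear order $\prec$ in which no point $y$ lies in the convex hull of the set $B_{\prec y}$ of its predecessors.

**Lemma 1.** *The position of a point in a shelling of $D$ is a discrete convic function. Moreover, $Q(D)\ge\max\{h(D)-1,\log N\}$.*

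*Proof.* If $z\in C(y,D_{\prec y})$, then $y$ is a convex combination of $z$ and predecessors of $y$. So $z\prec y$ is impossible, which proves the first claim.

Let $X$ be a hole. If $X\subsetneq A\subseteq D$, then $\operatorname{conv}A$ has a vertex outside $X$. Delete such vertices from $D$ one at a time. An arbitrary ordering of $X$, followed by the deleted points in reverse order, is a shelling. Finding its first element takes $|X|-1$ comparisons. Single points are holes, so every point can be the unique minimum, and a decision tree has at least $N$ leaves. ∎

Let $\mu$ be a probability measure on $D$. We call a nonempty set $A\subseteq D$ an *$\eta$-core* if
$$\mu(C(y,A))\ge\eta\quad\text{for every }y\in A.$$
Whichever point of a core turns out to be the worst, its cone excludes measure at least $\eta$. For the uniform measure on an even number of collinear points, the two middle points form a $1/2$-core, and we recover binary search.

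**Lemma 2.** *If $B\subseteq D$ contains no $\eta$-core, then $B$ has a shelling with $\mu(C(y,B_{\prec y}))<\eta$ for all $y\in B$.*

*Proof.* Each nonempty $A\subseteq B$ has a point $y$ with $\mu(C(y,A))<\eta$. Write $y$ as a convex combination of vertices of $\operatorname{conv}A$, and let $v$ have a positive coefficient. Then $v-y\in\operatorname{cone}(y-A)$, whence $C(v,A)\subseteq C(y,A)$. So some *vertex* has a cone of measure less than $\eta$. Starting from $B$, delete such vertices one at a time and reverse the order. ∎

## 3. The search states

A *state of depth $k$* is a pair $(Y,W)$, with $Y=\{y_1,\dots,y_k\}\subseteq D$ and $W\neq\emptyset$, for which there are convex sets $P_1,\dots,P_k$ such that
$$W=D\cap P_1\cap\dots\cap P_k,\qquad y_i\in P_j\ \ (i\ne j),\qquad W\cap\operatorname{conv}Y=\emptyset .$$
The state of depth $0$ is $(\emptyset,D)$. One should think of the points of $Y$ as being better than those of $W$, although no objective appears in the definition.

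Given a state, call $U\subseteq W$ *closed* if $W\cap\operatorname{conv}(Y\cup U)=U$. The sets $\emptyset$ and $W$ are closed, and so are intersections of closed sets. Call an affine function, possibly constant, *admissible* if it is nonpositive on $Y$.

**Lemma 3.** *Let $(Y,W)$ be a state of depth $k$.*

1. *We have $k<h$.*
2. *If $y\in W$ and $U$ is a nonempty closed set disjoint from $\operatorname{conv}(Y\cup\{y\})$, then $(Y\cup\{y\},U)$ is a state of depth $k+1$.*
3. *If $\ell$ is admissible, then $\{x\in W:\ell(x)<0\}$ is closed.*

*Proof.* 1. The sets $P_1,\dots,P_k,\operatorname{conv}Y$ have no common point in $D$. If $P_j$ is omitted, the others contain $y_j$. If $\operatorname{conv}Y$ is omitted, the others contain $W$. For $k\ge h$ this contradicts (H).

2\. Take $y_{k+1}=y$ and $P_{k+1}=\operatorname{conv}(Y\cup U)$.

3\. Let $U$ be the set in question. A point of $W\cap\operatorname{conv}(Y\cup U)$ is not in $\operatorname{conv}Y$, so its representation gives positive weight to $U$. Hence $\ell$ is negative at that point. ∎

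A *$Y$-polyhedron of order $m$* is a set $\{\ell_1\ge0,\dots,\ell_m\ge0\}$ with all $\ell_i$ admissible. By part 3, removing it from a closed set leaves a union of $m$ closed sets.

Every cone $C(w,Y)$ is a $Y$-polyhedron of order
$$q=h^{n-1}+2n.$$
Indeed, it has fewer than $h$ generators and therefore at most $h^{n-1}$ facets, and at most $2n$ inequalities describe its affine hull. All the corresponding functions $\ell$ vanish at $w$. For $y\in Y$ the point $2w-y$ lies in the cone, so $\ell(y)=-\ell(2w-y)\le0$.

## 4. The core construction

Our aim is to pass from a state to a deeper one using a bounded list of alternatives, one of which suits any given objective. Since the depth is less than $h$, this process must stop. We arrange that it can stop only at a cone of large measure.

The first lemma replaces the half-spaces through a centerpoint by a bounded list of polyhedra.

**Lemma 4.** *There is an integer $L=2^{\operatorname{poly}(h)}$, $L\ge 2$, with the following property. For every state $(Y,W)$ and every probability measure $\nu$ on $W$, there are a point $y\in W$ and a list of at most $L$ $Y$-polyhedra of order $n+1$ such that:*

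1. *each member of the list has $\nu$-measure at least $1/(2h)$;*
2. *if $\ell$ is admissible and $\ell(y)=0$, then $\{\ell\ge0\}$ contains a member of the list.*

*Proof.* Any $h$ subsets of $W$ of measure greater than $1-1/h$ have a common point. By (H), some $y\in D$ lies in the convex hulls of all such subsets. In particular, $y\in D\cap\operatorname{conv}W=W$. If $\ell(y)=0$, then $y$ is outside the convex hull of $W\cap\{\ell<0\}$, so $\nu\{\ell\ge0\}\ge1/h$.

Let $E$ be a $1/(4h)$-approximation of $\nu$ of size $\operatorname{poly}(h)$. For $E'\subseteq E$, let $\Gamma(E')$ be the cone of admissible functions that are nonnegative on $E'$. It lies in a space of dimension $n+1$ and is given by at most $|E|+h$ inequalities. So it has a generating set of size $2^{\operatorname{poly}(h)}$. Fix one, and include the zero function in it.

Our list consists of all polyhedra $\{\ell_0\ge0,\dots,\ell_n\ge0\}$ of measure at least $1/(2h)$, where $\ell_0,\dots,\ell_n$ are generators of one of the cones $\Gamma(E')$. It has $2^{\operatorname{poly}(h)}$ members.

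Given $\ell$ as in part 2, put $E'=E\cap\{\ell\ge0\}$. By Carathéodory's theorem, $\ell$ is a nonnegative combination of $n+1$ generators of $\Gamma(E')$. The polyhedron $S$ they define satisfies $E'\subseteq S\subseteq\{\ell\ge0\}$. Thus $S$ and $\{\ell\ge0\}$ have the same trace on $E$, and $\nu(S)\ge1/h-2/(4h)=1/(2h)$. ∎

A polyhedron of large measure is not yet a new state, because its points need not form a closed set. We will choose $\nu$ so that every polyhedron on the list contains a closed set that is large in the following sense.

Fix a probability measure $\mu$ on $D$ and a number $\eta>0$. Call a $Y$-polyhedron of order $q$ *light* if its $\mu$-measure is less than $\eta$. The *rank* $\operatorname{rk}_YX$ of $X\subseteq D$ is the least number of light $Y$-polyhedra covering $X$, or $\infty$ if there is no such cover. We omit the subscript when the state is fixed.

The rank is monotone and subadditive in $X$, and it vanishes only for $X=\emptyset$. It does not decrease when $Y$ grows. Also, $\operatorname{rk}_\emptyset D>1/\eta$.

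A state is *terminal* if $\mu(C(w,Y))\ge\eta$ for some $w\in W$. In a nonterminal state all these cones are light, so all subsets of $W$ have finite rank.

For an integer $r\ge1$, call a $Y$-polyhedron of order $n+1$ *$r$-poor* if every closed set contained in it has rank less than $r$. Put
$$\varphi_r(b)=(n+1)b+r\bigl((n+1)qb+1\bigr)^n .$$
The next lemma shows that a poor polyhedron cannot cover almost all of a closed set of large rank.

**Lemma 5.** *In a nonterminal state, let $U$ be closed and let $S$ be $r$-poor. Then $U\setminus S$ contains a closed set $U'$ with $\operatorname{rk}U\le\varphi_r(\operatorname{rk}U')$.*

*Proof.* The set $U\setminus S$ is a union of $n+1$ closed sets. Let $U'$ be one of largest rank, say $b$. Cover $U\setminus S$ by at most $(n+1)b$ light polyhedra. Let $T$ be their union, and let $\mathcal L$ be the set of their defining functions. Then $|\mathcal L|\le(n+1)qb$ and $U\setminus T\subseteq S$.

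For $x\in U\setminus T$, put
$$U_x=\{x'\in U:\ \ell(x')<0\ \text{ for every }\ell\in\mathcal L\text{ with }\ell(x)<0\}.$$
This set contains $x$ and is closed by Lemma 3. It misses $T$, because $x$ violates an inequality of each covering polyhedron. So $U_x\subseteq S$, and therefore $\operatorname{rk}U_x<r$.

By (A), there are at most $((n+1)qb+1)^n$ different sets $U_x$. Together with $T$ they cover $U$, and subadditivity gives the claim. ∎

Write $\varphi_r^M$ for the $M$-th iterate of the increasing function $\varphi_r$.

**Lemma 6.** *There is $M=\operatorname{poly}(h)$ such that, in every nonterminal state with $\operatorname{rk}W>\varphi_r^M(0)$, some probability measure $\nu$ on $W$ satisfies $\nu(S)<1/(2h)$ for all $r$-poor $S$.*

*Proof.* Keep one $r$-poor polyhedron for each of the finitely many traces that such polyhedra have on $W$. Suppose that $\nu$ does not exist. By the minimax theorem, there is a probability distribution on these polyhedra under which each point of $W$ is covered with probability at least $1/(2h)$. By (N), some $M=\operatorname{poly}(h)$ of them, $S_1,\dots,S_M$, cover $W$.

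Put $U_0=W$. Lemma 5 gives closed sets $U_j\subseteq U_{j-1}\setminus S_j$ with $\operatorname{rk}U_{j-1}\le\varphi_r(\operatorname{rk}U_j)$. Since $U_M=\emptyset$, we obtain $\operatorname{rk}W\le\varphi_r^M(0)$, a contradiction. ∎

We can now describe one step of the construction.

**Lemma 7.** *Let $s\ge1$ be an integer, and let $(Y,W)$ be a nonterminal state with $\operatorname{rk}_YW>\varphi_{qs+1}^M(0)$. Then there are a point $y\in W$ and at most $L$ states $(Y\cup\{y\},U)$ such that:*

1. *$\operatorname{rk}_{Y\cup\{y\}}U\ge s$ for each of them;*
2. *if $\ell$ is affine, $\ell(y)=0$ and $\ell<0$ on $Y$, then one of the sets $U$ lies in $\{\ell\ge0\}$.*

*Proof.* Put $r=qs+1$. Take $\nu$ from Lemma 6, and then take $y$ and the list from Lemma 4. Keep only those members $S$ of the list that lie in $\{\ell\ge0\}$ for some $\ell$ as in part 2. It suffices to find a suitable $U$ inside each of them.

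Since $\nu(S)\ge1/(2h)$, the polyhedron $S$ is not $r$-poor. So it contains a closed set $V$ of rank at least $qs+1$. The cone $C(y,Y)$ is light. Hence $V\setminus C(y,Y)$ has rank at least $qs$ and is a union of $q$ closed sets. One of these, $U$, has rank at least $s$.

For $\ell$ as in part 2, the only point of $\operatorname{conv}(Y\cup\{y\})$ in $\{\ell\ge0\}$ is $y$, and $y\notin U$. By Lemma 3, $(Y\cup\{y\},U)$ is a state. Adding $y$ to $Y$ does not decrease the rank. ∎

**Theorem 1.** *For every $h$ there are numbers $a\le2^{\operatorname{poly}(h)}$ and $\eta\ge2^{-2^{\operatorname{poly}(h)}}$ with the following property. If $D$ is a finite set in any dimension with $h(D)\le h$, then every probability measure on $D$ has an $\eta$-core of at most $a$ points.*

*Proof.* Define
$$s_h=1,\qquad s_k=\varphi^M_{qs_{k+1}+1}(0)+1\quad(k=h-1,\dots,0),\qquad \eta=1/s_0 .$$
This is not circular, since $q$, $L$ and $M$ do not depend on $\eta$.

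We build a tree of states with root $(\emptyset,D)$, in which a state of depth $k$ has $\operatorname{rk}_YW\ge s_k$. At a terminal state, mark a point $w\in W$ with $\mu(C(w,Y))\ge\eta$ and create no children. At a nonterminal state, apply Lemma 7 with $s=s_{k+1}$, mark the point $y$, and take the resulting states as children. All depths are less than $h$. So the set $B$ of marked points has at most $a=L^h$ elements, and $Y\subseteq B$ in every state of the tree.

Suppose that $B$ contains no $\eta$-core, and take the shelling of $B$ given by Lemma 2. We descend from the root, keeping the following property:
$$\text{every point of }Y\text{ precedes every point of }W\cap B. \tag{1}$$
Let the current state be nonterminal, with marked point $y$. Since $y\notin\operatorname{conv}B_{\prec y}$, there is an affine $\ell$ with $\ell(y)=0$ and $\ell<0$ on $B_{\prec y}$. By (1), $\ell<0$ on $Y$. So some child $(Y\cup\{y\},U)$ has $U\subseteq\{\ell\ge0\}$. The set $U$ contains neither $y$ nor its predecessors, and thus the child satisfies (1).

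The tree is finite, so the descent reaches a terminal state. Its marked point $w$ satisfies $Y\subseteq B_{\prec w}$ by (1). Hence
$$\mu(C(w,B_{\prec w}))\ge\mu(C(w,Y))\ge\eta ,$$
contrary to the choice of the shelling. Therefore $B$ contains an $\eta$-core.

It remains to estimate $\eta$. We have $\log(\varphi_r(b)+1)\le n\log(b+1)+\log r+\operatorname{poly}(h)$. Consequently,
$$\log s_k\le(n+1)^M\bigl(\log s_{k+1}+\operatorname{poly}(h)\bigr),$$
and $\log s_0\le2^{\operatorname{poly}(h)}$. Taking the worst $n<h$ makes the constants depend on $h$ alone. ∎

## 5. The algorithm

The algorithm keeps a record point $x^*$ and the set $Z$ of points not yet known to be at least as bad as $x^*$. Queried points may lie anywhere in $D$, including outside $Z$.

> **Input:** a set $D$ with $h(D)\le h$, and the comparison oracle of a discrete convic function $f$ on $D$.
>
> **Output:** a minimum point of $f$.
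>
> 1. Put $Z:=D$ and choose any $x^*\in D$.
> 2. Find an $\eta$-core $A\subseteq D$ with $|A|\le a$ for the uniform measure on $Z$.
> 3. Find a maximum point $y$ of $f$ on $A$. If $f(y)\le f(x^*)$, put $x^*:=y$.
> 4. Put $Z:=Z\setminus C(y,A)$.
> 5. If $Z\ne\emptyset$, go to step 2. Otherwise return $x^*$.

**Theorem 2.** *There is a function $c(h)\le2^{2^{\operatorname{poly}(h)}}$ such that every set $D$ of $N\ge2$ points, in any dimension, satisfies*
$$\max\{h(D)-1,\ \log N\}\ \le\ Q(D)\ \le\ c(h(D))\log N .$$

*Proof.* The lower bound is Lemma 1. Step 2 is possible by Theorem 1 and needs no oracle calls. Every point $z$ deleted in step 4 satisfies $f(z)\ge f(y)\ge f(x^*)$, so the output is correct.

An iteration uses at most $a$ comparisons and multiplies $|Z|$ by at most $1-\eta$. Thus there are at most $1+\eta^{-1}\ln N$ iterations, and we can take $c(h)=2a/\eta$. ∎

Let $\Lambda\subset\mathbb R^n$ be an infinite set with finitely many points in each ball. Its *pieces* are its intersections with bounded convex sets, and $h(\Lambda)$ is the supremum of the sizes of its holes. The worst-case complexity on the pieces is either logarithmic or that of exhaustive search.

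**Corollary.** *If $h(\Lambda)<\infty$, then $Q(D)=\Theta(\log|D|)$ uniformly over the pieces $D$ with at least two points. If $h(\Lambda)=\infty$, then for every $N\ge2$ some $N$-point piece has $Q(D)=N-1$.*

*Proof.* A hole of a piece is a hole of $\Lambda$. Conversely, every subset of a hole of $\Lambda$ is both a hole and a piece. Apply Theorem 2 and the trivial bound $Q(D)\le N-1$. ∎

For example, by the results of [11], the grid $\{2^i\}_{i\ge0}\times\{2^j\}_{j\ge0}$ is of the first kind, while $\{2^i\}_{i\ge0}\times\{3^j\}_{j\ge0}$ is of the second.

**Note 1.** If step 1 starts with any $Z\subseteq D$, $|Z|\ge2$, the algorithm finds a point of $D$ that is no worse than every point of $Z$. This takes at most $c(h)\log|Z|$ comparisons, however large $D$ is.

**Note 2.** We count only comparisons. For fixed $h$ and an explicitly listed rational set $D$, step 2 can be done in polynomial time by trying all sets of at most $a$ points. On $\mathbb Z^n$, the algorithm of [1] has a much smaller constant and does not need to list the domain.

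## 6. The planar case

In the plane, the constants of Theorem 1 can be made singly exponential.

**Lemma 8.** *Let $D\subset\mathbb R^2$ and $h(D)\le h$. Every probability measure $\mu$ on $D$ has a $(3^{-h}/2)$-core of $O(h\,9^h)$ points.*

*Proof.* Put $\alpha=3^{-h}$. We first show that $D$ contains an $\alpha$-core of some size. Otherwise, take the shelling of $D$ from Lemma 2. Starting with $(\emptyset,D)$, we construct states of depth $k=0,1,\dots,h$ in which $Y$ precedes $W$ and $\mu(W)+\alpha>3^{-k}$.

Given such a state, let $y$ be the first point of $W$. The cone $C(y,Y)$ has measure less than $\alpha$. It is a point, a ray or an angle smaller than $\pi$, so it is a $Y$-polyhedron of order $3$. Hence $W\setminus C(y,Y)$ contains a closed set $U$ with $\mu(U)\ge(\mu(W)-\alpha)/3$. Then $\mu(U)+\alpha>3^{-k-1}\ge\alpha$, so $U\ne\emptyset$.

All points of $U$ follow $y$ in the shelling, and thus $U$ misses $\operatorname{conv}(Y\cup\{y\})$. This gives the next state. But a state of depth $h$ contradicts Lemma 3.

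Now let $T$ be an $\alpha$-core, and let $E$ be an $(\alpha/4)$-approximation of $\mu$ of size $O(h\,9^h)$. For each $z\in E\setminus\operatorname{conv}T$, let $t_z,t_z'$ be the vertices adjacent to $z$ in the polygon $\operatorname{conv}(T\cup\{z\})$. They coincide if this polygon is a segment. Let $A$ consist of all these points and one arbitrary vertex of $\operatorname{conv}T$. Every point of $A$ is a vertex of $\operatorname{conv}T$.

Take $y\in A$ and $z\in E\cap C(y,T)$ with $z\ne y$. Then $y$ is a convex combination of $z$ and $T\setminus\{y\}$, with positive weight on $z$. So $z\notin\operatorname{conv}T$, and $y$ is not a vertex of $\operatorname{conv}(T\cup\{z\})$. This polygon is the union of the triangle $zt_zt_z'$ and the convex hull of its vertices other than $z$. The latter hull lies in $\operatorname{conv}(T\setminus\{y\})$ and does not contain $y$. Therefore $y$ lies in the triangle but not on $[t_z,t_z']$, which gives $z\in C(y,A)$.

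Thus $C(y,A)$ and $C(y,T)$ have the same trace on $E$. Both are intersections of three half-planes, so $\mu(C(y,A))\ge\alpha-2\cdot\alpha/4=\alpha/2$. ∎

For the lower bound we use a self-similar set. Put $p=(0,2)$ and
$$\Phi_\pm(u,v)=\Bigl(\pm1+\frac u{10},\ \ 1\pm\frac u5+\frac v{100}\Bigr).$$
Let $D_0$ consist of $m\ge2$ points of the segment $[-1,1]\times\{0\}$, and let
$$D_k=\{p\}\cup\Phi_+(D_{k-1})\cup\Phi_-(D_{k-1}).$$

Fix $k\ge1$. For a word $\sigma$ of length $j\le k$ in the letters $\pm$, put $\Phi_\sigma=\Phi_{\sigma_1}\circ\dots\circ\Phi_{\sigma_j}$ and $D^\sigma=\Phi_\sigma(D_{k-j})$. The set $D_k$ has the structure of a binary tree. It consists of $2^k-1$ *nodes* $p_\sigma=\Phi_\sigma(p)$, $|\sigma|<k$, and of $2^k$ *rows* $D^\sigma$, $|\sigma|=k$, each with $m$ collinear points.

**Lemma 9.** *The set $D_k$ has the following properties.*

1. *A node $p_\sigma$ lies neither in the convex hull of $(D_k\setminus D^\sigma)\cup D^{\sigma+}$ nor in that of $(D_k\setminus D^\sigma)\cup D^{\sigma-}$.*
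2. *The line through a row has all other points of $D_k$ strictly on one side.*
3. *$h(D_k)\le2k+3$.*

*Proof.* Let $R=[-2,2]\times[0,2]$, $R_\pm=\Phi_\pm(R)$ and $G=\{v\ge3|u|+3\}$. Then $R_+\subseteq[0.8,1.2]\times[0.6,1.42]$, and $R_-$ is its mirror image. In particular, all $D_j$ lie in $R$.

The inverse map is $\Phi_+^{-1}(u,v)=(10(u-1),\,100(v-2u+1))$. On $G\cup\{p\}\cup R_-$ we have $v-2u\ge|u|$, and hence
$$100(v-2u+1)\ge30|u-1|+3.$$
So $\Phi_+^{-1}$ maps this set into $G$, and the symmetric statement holds for $\Phi_-^{-1}$. By induction on $|\sigma|$, we get $\Phi_\sigma^{-1}(D_k\setminus D^\sigma)\subseteq G$. This proves part 2.

For $|\sigma|<k$, the map $\Phi_\sigma^{-1}$ also sends $p_\sigma$ to $p$ and $D^{\sigma\pm}$ into $R_\pm$. The function $\ell_\pm=\pm2u+v-2$ vanishes at $p$ and is positive on $G\cup R_\pm$. This proves part 1.

Now use $(\ell_+,\ell_-)$ as coordinates with origin $p$. Since $\ell_++\ell_-<0$ on $R_\pm$, points of $R_+$ and $R_-$ have the forms $(\beta,-\gamma)$ and $(-\gamma',\beta')$, with $\gamma>\beta>0$ and $\gamma'>\beta'>0$. The cone generated by two such vectors contains the negative quadrant, while $G$ lies in the positive quadrant. Therefore $p_\sigma$ lies in every triangle with one vertex in each of $D^{\sigma+}$, $D^{\sigma-}$ and $D_k\setminus D^\sigma$.

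It follows that a hole meeting both $D^{\sigma+}$ and $D^{\sigma-}$ is contained in $D^\sigma$. For a given hole this can happen for at most one $\sigma$. So the hole lies along two paths from the root. It contains at most $2k-1$ nodes and at most two points from each of two rows, which proves part 3. ∎

**Lemma 10.** $Q(D_k)\ge\frac13\,2^k\log m$.

*Proof.* Choose a point $g_\sigma$ in each row. Order $D_k$ by listing first the nodes, by increasing length of their words, and then the rows one after another, each by increasing distance from $g_\sigma$. By parts 1 and 2 of Lemma 9, this is a shelling. By the same two parts, it remains a shelling when any single $g_\sigma$ is moved to the front.

That move changes the minimum point and affects only comparisons involving $g_\sigma$. So on the original order a correct algorithm must query every $g_\sigma$.

Suppose that the algorithm makes at most $\tau2^k$ comparisons. It has at most $2^{\tau2^k}$ different runs, and each run queries at most $2\tau2^k$ points. By the inequality of arithmetic and geometric means, one run serves at most $(2\tau)^{2^k}$ of the $m^{2^k}$ choices of $(g_\sigma)$. Hence $m\le2\tau\cdot2^\tau\le8^\tau$. ∎

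**Theorem 3.** *Let $h\ge5$ and $N\ge2^h$. Let $Q_2(h,N)$ be the maximum of $Q(D)$ over planar sets with $|D|\le N$ and $h(D)\le h$. Then*
$$\tfrac1{24}\,2^{h/2}\log N\ \le\ Q_2(h,N)\ \le\ O(h\,27^h\log N).$$

*Proof.* For the upper bound, run the algorithm of Section 5 with the cores of Lemma 8.

For the lower bound, take $k=\lfloor(h-3)/2\rfloor$ and $m=\lceil\sqrt N\rceil$. Then $h(D_k)\le h$ and
$$|D_k|<2^k(m+1)\le\sqrt{N/8}\,(\sqrt N+2)\le N .$$
Since $2^k\ge2^{h/2}/4$ and $\log m\ge\frac12\log N$, Lemma 10 gives the claim. ∎

**Note 3.** The lower bounds hold already for convex objectives, because every shelling is induced by one. Indeed, choose affine functions $\ell_y$ with $\ell_y(y)=1$ and $\ell_y\le0$ on $D_{\prec y}$, and take $\sum_yK_y\max\{0,\ell_y\}$ with positive coefficients $K_y$ growing fast enough along the order.

For $m=2$, the set $D_k$ has $N=3\cdot2^k-1$ points, Helly number at most $2\log N+1$, and $Q(D_k)\ge N/9$. The centerpoint method needs only $O(\log^2N)$ first-order queries on it.

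**Note 4.** For $n\ge3$, our bounds on the best coefficient of $\log N$ are exponential in $h$ from below and doubly exponential in $\operatorname{poly}(h)$ from above. We do not know whether a singly exponential upper bound holds.
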